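# A Short Proof of the LP-Indexability Theorem for Discounted Finite-State Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Niño-Mora (2007) introduced the LP-indexability conditions for finite-state discounted semi-Markov restless bandits, relative to a monotonically connected family of active sets. His main theorem states that these conditions imply indexability, in the sense that a nested family of active sets solves the wage problem, and that a fast-pivoting adaptive-greedy algorithm then computes the marginal productivity index. Conversely, every indexable bandit meets the conditions for some nested family. This paper gives a short, self-contained proof of both parts. The key observation is that the steepest rightward chord from an optimal member of the family, in the work-reward plane, is attained by adding a single state. The proof uses one identity for comparing two policies, and needs neither linear programming nor the Bellman optimality equations. It allows arbitrary ties, and it verifies the algorithm's matrix updates as Gaussian elimination.

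*Key words:* restless bandits; semi-Markov, finite state; indexability; Whittle index; marginal productivity index; adaptive-greedy algorithm; antimatroids

---

## 1. Introduction

A *restless bandit* is a project that is either engaged or rested at each decision epoch, and whose state may move under both actions. Whittle (1988) proposed ranking such projects by an index, namely the wage for work at which the two actions break even. The index is available only for *indexable* projects, so one needs usable conditions for indexability and a way to compute the index.

Niño-Mora (2001, 2002) gave such conditions, based on *partial conservation laws* (PCL), together with an *adaptive-greedy* index algorithm. Niño-Mora (2007) then introduced the *LP-indexability* conditions, which require marginal work to be positive only at the boundary states of each set in a postulated family $\mathscr F$ of active sets. Theorem 5.4 of that paper, its main result, shows that they are sufficient for indexability and for the validity of the *fast-pivoting adaptive-greedy* algorithm FPAG($\mathscr F$). It also shows that they are necessary, for a suitable $\mathscr F$.

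The only earlier proof of this theorem known to us is the original one. It formulates the problem as a parametric linear program, develops its tableaux and reduced costs, and follows the parametric simplex method of Gass and Saaty (1955). It then separates cases by the number of breakpoints, shows by contradiction that successive optimal sets are nested, and joins them by chains. The converse is deduced from a separate algorithmic characterization of indexability.

Later work addresses neighboring questions. Niño-Mora (2020) treats fast pivoting under the PCL conditions, again through simplex tableaux. Akbarzadeh and Mahajan (2022) give different sufficient conditions and compute the index of a bandit known to be indexable. Gast et al. (2023) test a given instance for indexability while computing its index. Ayesta et al. (2019, Prop. 2) obtain indexability under the average criterion when threshold policies are optimal and work is strictly monotone in the threshold, which is analogous to the case of a nested $\mathscr F$.

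This paper proves the full theorem in its original finite-state discounted setting, with two simplifications.

(i) The simplex analysis and the nestedness argument are replaced by one lemma: among the chords from an optimal set in $\mathscr F$ to members of $\mathscr F$ that expend more work, a steepest one ends at an adjacent set. The theorem follows by induction along the algorithm's own run.

(ii) The tableau calculus is replaced by one vector identity, which shows that Gaussian elimination produces the required marginal measures.

No result from the literature is assumed. The argument also covers ties that persist over an interval of wages. The original proof takes the optimal basis to be unique between consecutive breakpoints, and Section 2.3 shows that this can fail under the theorem's hypotheses.

Several ingredients are known. Lemma 3.1 is the decomposition identity of Niño-Mora (2001, 2002), a form of the comparison behind policy iteration (Howard 1960). Lemma 3.2 is a form of complementary slackness; compare Gast et al. (2023, Lemma 2). Following extreme chords is the gift-wrapping method of Jarvis (1973), and Ayesta et al. (2019, Algorithm 1) compute indices in this way by searching over all sets. The reading of the greedy ratios as slopes, and the idea of taking the union of two optimal sets, are found in Niño-Mora (2007, 2020). Our contribution is the short route from these ingredients to the theorem.

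Section 2 fixes the model and the definitions. Section 3 compares policies and verifies the pivoting formulas. Section 4 proves the theorem.

## 2. Semi-Markov Restless Bandits and Their Indices

### 2.1 The Discrete-Stage Model

A project moves on a finite set $N$ of $n\ge1$ states. At epochs $0=t_0\le t_1\le\cdots$, with $t_k\to\infty$ almost surely, the controller observes the state and chooses action $1$ (active) or $0$ (passive). Rewards and work are discounted at rate $\alpha>0$. As in Niño-Mora (2007, Sec. 2.5), uncontrollable states are taken to have been eliminated.

A stage begun in state $i$ with action $a$ yields expected discounted reward $r_i^a$ and work $q_i^a$. If $\tau$ is its length and $J$ is the next state, put $\phi_{ij}^a\triangleq\mathbb E[e^{-\alpha\tau}1_{\{J=j\}}]$. We collect these data in column vectors $\mathbf r^a,\mathbf q^a$ and matrices $\Phi^a$, and write $\mathbf M^a\triangleq\mathbf I-\Phi^a$.

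An *active set* $S\subseteq N$ stands for the stationary policy that is active exactly on $S$; its complement is $S^c$. Define $\mathbf r^S,\mathbf q^S,\Phi^S,\mathbf M^S$ by taking row $i$ from action $1$ if $i\in S$, and from action $0$ otherwise. The row sums of $(\Phi^S)^k$ are expectations of $e^{-\alpha t_k}$, and so tend to zero. Hence

$$
(\mathbf M^S)^{-1}=\sum_{k\ge0}(\Phi^S)^k\ \ge\ \mathbf I\quad\text{entrywise}.
$$

The vectors $\mathbf f^S$ and $\mathbf g^S$ of expected total discounted reward and work, indexed by the initial state, are determined by

$$
\mathbf M^S\mathbf f^S=\mathbf r^S,\qquad \mathbf M^S\mathbf g^S=\mathbf q^S. \tag{1}
$$

### 2.2 The Wage Problem and Indexability

Fix an initial distribution, given by a row vector $\mathbf p$ with positive entries. Let $f^\pi$ and $g^\pi$ be the expected total discounted reward and work under an admissible policy $\pi$, so that $f^S=\mathbf p\mathbf f^S$ and $g^S=\mathbf p\mathbf g^S$.

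The *$\nu$-wage problem*, for $\nu\in\mathbb R$, is to maximize $V^\pi(\nu)\triangleq f^\pi-\nu g^\pi$ over all admissible policies. We call $S$ *optimal at $\nu$* if its policy attains the maximum.

If $g^U>g^S$, the chord from $(g^S,f^S)$ to $(g^U,f^U)$ has slope

$$
\sigma(S,U)\triangleq\frac{f^U-f^S}{g^U-g^S},
$$

and

$$
V^U(\nu)-V^S(\nu)=(g^U-g^S)\bigl(\sigma(S,U)-\nu\bigr). \tag{2}
$$

**Definition 2.1 (Indexability; MPI)** The bandit is *indexable* if its states have an ordering $i_1,\dots,i_n$ for which the sets $S_0\triangleq\emptyset$ and $S_k\triangleq\{i_1,\dots,i_k\}$ satisfy $g^{S_0}<\cdots<g^{S_n}$, and the slopes $\lambda_k\triangleq\sigma(S_{k-1},S_k)$ satisfy:

(i) $\lambda_1\ge\cdots\ge\lambda_n$; and

(ii) for $0\le k\le n$, the set $S_k$ is optimal at $\nu$ iff $\lambda_{k+1}\le\nu\le\lambda_k$, where $\lambda_0\triangleq+\infty$ and $\lambda_{n+1}\triangleq-\infty$.

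The *marginal productivity index* (MPI) associated with the nested family $\{S_0,\dots,S_n\}$ is $\nu^*_{i_k}\triangleq\lambda_k$.

This is Definition 2.1 of Niño-Mora (2007), with evident misprints corrected. There the displayed inequality in (i) and those for the two end intervals are reversed, and Theorem 5.4 has "nondecreasing" for "nonincreasing". Our directions agree with Proposition 4.4 and Definition 5.6 of that paper.

### 2.3 An Example with Persistent Ties

The following example is not needed for the proof, but shows what it must allow for. Take discrete time, discount factor $1/2$, $N=\{1,2,3\}$, $q_i^a=a$, $\mathbf r^0=\mathbf 0$ and $\mathbf r^1=(1,0,1)^{\mathsf T}$. States 1 and 2 are absorbing. State 3 moves to 1 if rested and to 2 if engaged.

Engaging state 1 pays when $\nu<1$, and engaging state 2 pays when $\nu<0$. The advantage of engaging state 3 is therefore

$$
1-\nu+(-\nu)^+-(1-\nu)^+,
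$$

which is positive for $\nu<0$, zero on $[0,1]$, and negative for $\nu>1$. Thus $\{1\}$ and $\{1,3\}$ are both optimal throughout $[0,1]$. The relevant measures are:

| $S$ | $\emptyset$ | $\{3\}$ | $\{1\}$ or $\{1,3\}$ | $\{1,2\}$ | $N$ |
|---|---|---|---|---|---|
| $\mathbf g^S$ | $(0,0,0)$ | $(0,0,1)$ | $(2,0,1)$ | $(2,2,1)$ | $(2,2,2)$ |
| $\mathbf f^S$ | $(0,0,0)$ | $(0,0,1)$ | $(2,0,1)$ | $(2,0,1)$ | $(2,0,1)$ |

The orderings $(3,1,2)$ and $(1,2,3)$ both satisfy Definition 2.1. The first gives $\nu_3^*=1$ and the second gives $\nu_3^*=0$. This is why we associate the MPI with a nested family.

Persistent ties are the only source of such ambiguity. If two orderings give a state different values, then at every wage in between, one supplies an optimal set containing that state and the other an optimal set omitting it.

### 2.4 Marginal Measures

The *marginal work* and *marginal reward* vectors compare the two possible first actions when $S$ is followed afterwards:

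$$
\mathbf w^S\triangleq\mathbf q^1-\mathbf q^0+(\Phi^1-\Phi^0)\mathbf g^S,\qquad
\mathbf d^S\triangleq\mathbf r^1-\mathbf r^0+(\Phi^1-\Phi^0)\mathbf f^S.
$$

When $w_j^S\ne0$, the *marginal productivity* is $\nu_j^S\triangleq d_j^S/w_j^S$.

Note that $\mathbf w^S$ is the difference of the residuals $\mathbf q^1-\mathbf M^1\mathbf g^S$ and $\mathbf q^0-\mathbf M^0\mathbf g^S$. By (1), the first vanishes on $S$ and the second on $S^c$. Writing $\mathbf D_S$ for the diagonal matrix with ones on $S$ and zeros elsewhere, we get

$$
\mathbf q^1-\mathbf M^1\mathbf g^S=\mathbf D_{S^c}\mathbf w^S,\qquad
\mathbf q^0-\mathbf M^0\mathbf g^S=-\mathbf D_S\mathbf w^S. \tag{3}
$$

The same holds with $\mathbf r,\mathbf f,\mathbf d$ in place of $\mathbf q,\mathbf g,\mathbf w$.

## 3. Policy Comparison and Pivoting

The results of this section hold whether or not the bandit is indexable.

### 3.1 Comparing Two Active Sets

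**Lemma 3.1** *For each $U\subseteq N$ there are numbers $x_j^U>0$, $j\in N$, such that for every $S\subseteq N$,*

$$
g^U-g^S=\sum_{j\in U\setminus S}x_j^Uw_j^S-\sum_{j\in S\setminus U}x_j^Uw_j^S,
\qquad
f^U-f^S=\sum_{j\in U\setminus S}x_j^Ud_j^S-\sum_{j\in S\setminus U}x_j^Ud_j^S.
$$

*Proof.* By (1), $\mathbf M^U(\mathbf g^U-\mathbf g^S)=\mathbf q^U-\mathbf M^U\mathbf g^S$. By (3), entry $j$ of this vector is $w_j^S$ on $U\setminus S$, is $-w_j^S$ on $S\setminus U$, and is zero elsewhere. Multiply on the left by $\mathbf x^U\triangleq\mathbf p(\mathbf M^U)^{-1}\ge\mathbf p$. Rewards are treated in the same way. □

**Lemma 3.2** *Let $S$ be optimal at $\nu$.*

(a) *$d_j^S\le\nu w_j^S$ for $j\notin S$, and $d_j^S\ge\nu w_j^S$ for $j\in S$.*

(b) *If $U$ is also optimal at $\nu$, then $d_j^S=\nu w_j^S$ for every $j$ in the symmetric difference $S\triangle U$.*

*Proof.* Let $c_j$ be $d_j^S-\nu w_j^S$ for $j\notin S$, and $\nu w_j^S-d_j^S$ for $j\in S$. For any $U$, Lemma 3.1 gives

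$$
V^U(\nu)-V^S(\nu)=\sum_{j\in S\triangle U}x_j^Uc_j .
$$

Taking $U=S\triangle\{j\}$ gives $c_j\le0$, which is (a). If $U$ is optimal, this sum of nonpositive terms is zero, so each term vanishes. □

### 3.2 Pivoting as Gaussian Elimination

Define

$$
\mathbf A\triangleq\mathbf M^1(\mathbf M^0)^{-1},\qquad
\mathbf w\triangleq\mathbf q^1-\mathbf A\mathbf q^0,\qquad
\mathbf d\triangleq\mathbf r^1-\mathbf A\mathbf r^0. \tag{4}
$$

Given distinct states $i_1,i_2,\dots$, put $S_0=\emptyset$ and $S_k=\{i_1,\dots,i_k\}$. Apply Gaussian elimination to the array $[\mathbf A\mid\mathbf w\mid\mathbf d]$ in that order. Thus step $k$ subtracts from each row $j\notin S_k$ the multiple of the current row $i_k$ that cancels entry $(j,i_k)$.

**Lemma 3.3** *No pivot is zero. After $k\ge0$ steps, the last two entries of each row $j\notin S_k$ are $w_j^{S_k}$ and $d_j^{S_k}$.*

*Proof.* For any $S$, the invertible matrix $\mathbf M^S(\mathbf M^0)^{-1}$ has the rows of $\mathbf A$ on $S$ and the rows of $\mathbf I$ elsewhere. Hence $\det\mathbf A_{SS}\ne0$. The product of the first $k$ pivots is $\det\mathbf A_{S_kS_k}$, so by induction no pivot is zero.

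Now let $S=S_k$. From $\mathbf A\mathbf M^0=\mathbf M^1$ and (3),

$$
\mathbf w=(\mathbf q^1-\mathbf M^1\mathbf g^S)-\mathbf A(\mathbf q^0-\mathbf M^0\mathbf g^S)
=\mathbf D_{S^c}\mathbf w^S+\mathbf A\mathbf D_S\mathbf w^S .
$$

Apply the row operations of the first $k$ steps to the right-hand side. They subtract only multiples of rows indexed by $S$, so they leave the first term unchanged. They turn the block $\mathbf A_{S^cS}$ into zero, so they make the second term vanish on $S^c$. The result therefore agrees with $\mathbf w^S$ on $S^c$. The same argument applies to $\mathbf d$. □

## 4. Indexability from Special Structure

### 4.1 LP($\mathscr F$)-Indexability and the FPAG($\mathscr F$) Algorithm

The definitions and the algorithm in this subsection are those of Niño-Mora (2007, Sec. 5.1). For a family $\mathscr F\subseteq2^N$, the *outer* and *inner boundaries* of $S\in\mathscr F$ are

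$$
\partial^{\rm out}S\triangleq\{j\notin S: S\cup\{j\}\in\mathscr F\},\qquad
\partial^{\rm in}S\triangleq\{j\in S: S\setminus\{j\}\in\mathscr F\}.
$$

**Definition 4.1** The family $\mathscr F$ is *monotonically connected* if:

(i) it contains $\emptyset$ and $N$;

(ii) whenever $S\subsetneq S'$ are members, $S'\setminus S$ meets both $\partial^{\rm out}S$ and $\partial^{\rm in}S'$; and

(iii) it is closed under unions.

**Definition 4.2 (LP($\mathscr F$)-indexability)** Let $\mathscr F$ be monotonically connected. The bandit is *LP($\mathscr F$)-indexable* if:

(i) for every $j\in N$ we have $w_j^\emptyset\ge0$ and $w_j^N\ge0$, with $d_j^\emptyset\le0$ when $w_j^\emptyset=0$, and $d_j^N\ge0$ when $w_j^N=0$;

(ii) $w_j^S>0$ whenever $S\in\mathscr F$ and $j\in\partial^{\rm in}S\cup\partial^{\rm out}S$; and

(iii) at each wage, some member of $\mathscr F$ is optimal.

**Table 1: Algorithm FPAG($\mathscr F$).**

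> form the array $[\mathbf A\mid\mathbf w\mid\mathbf d]$ in (4); $\ S_0:=\emptyset$
>
> **for** $k:=1$ **to** $n$ **do**
>
> - choose $i_k\in\partial^{\rm out}S_{k-1}$ with the largest current ratio $d_{i_k}/w_{i_k}$
> - set $\nu^*_{i_k}:=d_{i_k}/w_{i_k}$ and $S_k:=S_{k-1}\cup\{i_k\}$
> - perform elimination step $k$, keeping only the rows of the array, and the columns of $\mathbf A$, indexed by $S_k^c$

This is Table 8 of Niño-Mora (2007), written with column vectors throughout. That table finds $\mathbf A$ by solving $\mathbf A\mathbf M^0\mathbf E=\mathbf M^1\mathbf E$, where $\mathbf E$ consists of $n-1$ columns of $\mathbf I$ and the column $\mathbf 1/\alpha$. Since $\mathbf E$ is invertible, the solution is the matrix in (4).

### 4.2 The Steepest Chord

Let the bandit be LP($\mathscr F$)-indexable. We record three immediate facts. First, Definition 4.1(ii), applied to $S$ and $S\cup U$, gives

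$$
S,U\in\mathscr F,\quad U\not\subseteq S\quad\Longrightarrow\quad U\cap\partial^{\rm out}S\ne\emptyset. \tag{5}
$$

This is the augmentation property of an *antimatroid* (Korte et al. 1991). In particular, $\partial^{\rm out}S\neq\emptyset$ for $S\ne N$.

Second, Lemma 3.1 with $U=S\cup\{j\}$ and Definition 4.2(ii) give

$$
g^{S\cup\{j\}}>g^S\quad\text{and}\quad\sigma(S,S\cup\{j\})=\nu_j^S,\qquad S\in\mathscr F,\ j\in\partial^{\rm out}S. \tag{6}
$$

Third, adding one state at a time by (5) and using (6), we get

$$
S,U\in\mathscr F,\quad S\subsetneq U\quad\Longrightarrow\quad g^S<g^U. \tag{7}
$$

The next lemma is the core of the proof.

**Lemma 4.3** *Let the bandit be LP($\mathscr F$)-indexable, and let $S\in\mathscr F\setminus\{N\}$ be optimal at a wage $\mu$. Put $\lambda\triangleq\max\{\nu_j^S:j\in\partial^{\rm out}S\}$. Then $\lambda\le\mu$, and $S$ is optimal at a wage $\nu\le\mu$ iff $\nu\ge\lambda$.*

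*Proof.* Consider the steepest slope

$$
s\triangleq\max\{\sigma(S,U):U\in\mathscr F,\ g^U>g^S\}.
$$

By (6), the maximum is over a nonempty set and $\lambda\le s$.

By (2), $S$ is at least as good at $\nu$ as every member of $\mathscr F$ with more work iff $\nu\ge s$. In particular, $s\le\mu$. A member with $g^U\le g^S$ is no better than $S$ at $\mu$, and does not gain on $S$ as the wage falls. By Definition 4.2(iii), a best member of $\mathscr F$ is optimal. Hence $S$ is optimal at $\nu\le\mu$ iff $\nu\ge s$.

It remains to show that $s\le\lambda$. Let $U$ attain $s$. It ties with $S$ at wage $s$, so both sets are optimal there. Since $g^U>g^S$, (7) gives $U\not\subseteq S$, and (5) supplies a state $j\in U\cap\partial^{\rm out}S$. By Lemma 3.2(b), $d_j^S=s\,w_j^S$. Thus $s=\nu_j^S\le\lambda$. □

### 4.3 The Main Theorem

**Theorem 4.4 (Niño-Mora 2007, Th. 5.4)** *For a finite-state discounted semi-Markov bandit, with indexability as in Definition 2.1:*

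(a) *If the bandit is LP($\mathscr F$)-indexable, then it is indexable. Every run of FPAG($\mathscr F$), however ties are broken, yields an ordering that satisfies Definition 2.1 and computes the associated MPI in nonincreasing order.*

(b) *If the bandit is indexable, then it is LP($\mathscr F$)-indexable for some nested family $\mathscr F$.*

*Proof.* (a) By (5), Definition 4.2(ii) and Lemma 3.3, the algorithm completes all $n$ steps, its sets $S_k$ lie in $\mathscr F$, and its $k$th output is

$$
\lambda_k\triangleq\nu_{i_k}^{S_{k-1}}=\max\{\nu_j^{S_{k-1}}:j\in\partial^{\rm out}S_{k-1}\}.
$$

By (6), $g^{S_{k-1}}<g^{S_k}$ and $\lambda_k=\sigma(S_{k-1},S_k)$. We find the wages at which each $S_k$ is optimal by induction on $k$.

By (7), $\emptyset$ expends strictly less work than any other member of $\mathscr F$. At all large wages it is therefore the best member, and so is optimal. Lemma 4.3, with $\mu$ arbitrarily large, shows that $S_0$ is optimal exactly on $[\lambda_1,\infty)$.

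Let $1\le k\le n$, and suppose that $S_{k-1}$ is optimal at $\lambda_k$. By (2), $S_k$ ties with $S_{k-1}$ at $\lambda_k$ and loses to it at every higher wage. So $S_k$ is optimal at $\lambda_k$ and at no higher wage.

If $k<n$, Lemma 4.3 with $\mu=\lambda_k$ shows that $\lambda_{k+1}\le\lambda_k$ and that $S_k$ is optimal exactly on $[\lambda_{k+1},\lambda_k]$, which continues the induction. If $k=n$, then $S_n=N$ expends the most work in $\mathscr F$, by (7). It remains the best member as the wage falls, so it is optimal exactly on $(-\infty,\lambda_n]$. This verifies Definition 2.1.

(b) Take the family $\mathscr F=\{S_0,\dots,S_n\}$ of Definition 2.1. It is a chain from $\emptyset$ to $N$ that grows by single states, so it is monotonically connected, with $\partial^{\rm out}S_{k-1}=\partial^{\rm in}S_k=\{i_k\}$. We check the three conditions of Definition 4.2.

For (i), Lemma 3.2(a) gives $d_j^\emptyset\le\nu w_j^\emptyset$ for all $\nu\ge\lambda_1$, and $d_j^N\ge\nu w_j^N$ for all $\nu\le\lambda_n$. Let $\nu\to+\infty$ in the first inequality and $\nu\to-\infty$ in the second.

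For (ii), apply Lemma 3.1 to the pair $S_{k-1},S_k$ in both orders:

$$
x_{i_k}^{S_k}\,w_{i_k}^{S_{k-1}}=x_{i_k}^{S_{k-1}}\,w_{i_k}^{S_k}=g^{S_k}-g^{S_{k-1}}>0 .
$$

Condition (iii) holds because the intervals in Definition 2.1(ii) cover $\mathbb R$. □

**Remark 4.5** The proof of (a) uses neither Definition 4.2(i) nor positivity of marginal work on inner boundaries. For a monotonically connected $\mathscr F$, it is enough to verify Definition 4.2(iii) and positivity on outer boundaries.

**Remark 4.6** For an LP($\mathscr F$)-indexable bandit with $\mathscr F$ fixed, the computed index does not depend on how ties are broken. Suppose that distinct sets $S,U\in\mathscr F$ are both optimal at $\nu$, labelled so that $U\not\subseteq S$. Then (5) and Lemma 3.2(b) give $\nu=\nu_j^S$ for some $j\in\partial^{\rm out}S$. So only finitely many wages have two optimal members of $\mathscr F$. Two runs that disagreed on an index value would produce an interval of such wages, as noted at the end of Section 2.3.
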